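# A CHARACTERIZATION OF INTERCHANGEABLE CONVEX CONSTRAINTS FOR DISCRETE-TIME LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Controllability criteria for constrained linear systems typically use little information about the constraint set. For input constraints, this is the case in the work of Brammer [2], Sontag [15], and Nguyen [11]. The last of these treats hyperbolic sets, that is, convex sets lying within a bounded distance of their recession cones. Spectral criteria for convex processes were given by Aubin, Frankowska, and Olech [1] and by Phat and Dieu [12]. Conic constraints involving the state were studied by Heemels and Camlibel [6], Kaba and Camlibel [7], and, under weaker assumptions, Eising and Camlibel [3, 4].

The work closest to ours is [8], where Kaba and Camlibel consider a convex output constraint $\mathcal Y$ that need not be a cone. Their spectral characterization has two hypotheses. The first, which we call *regularity*, is that $\mathcal Y$ and a subspace $\mathcal K(\Sigma)$ determined by the system sum to the whole output space. The second is that $\mathcal Y$ is hyperbolic. The resulting conditions involve only the conic hull and the recession cone of $\mathcal Y$. Examples with input constraints show that hyperbolicity cannot simply be deleted [8, Remark 4.5]. They leave open whether it can be weakened, and whether further cones or growth exponents would cover the remaining convex sets.

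In this paper we determine how far such a reduction can go. We ask when a convex set $\mathcal Y_2$ can replace a convex set $\mathcal Y_1$, both containing the origin, in every regular reachable system. The system may have further outputs with a convex side constraint of their own. With $\mathbb B$ the unit ball, we prove that the replacement is possible if and only if
$$\mathcal Y_1\subseteq\operatorname{cl}\operatorname{cone}(\mathcal Y_2)\qquad\text{and}\qquad \mathcal Y_1\subseteq\gamma(\mathcal Y_2+\mathbb B)\ \text{ for some }\gamma>0 .$$
Thus only the tangent cone matters at the origin, whereas at infinity the entire shape matters up to dilation. The main work is the necessity. In each dimension, we construct one hyperbolic side constraint and a one-parameter family of two-state systems that detect every violation of these inclusions.

Two limits on the approach of [8] follow. First, among closed constraint sets, the hyperbolic class cannot be enlarged to any class closed under Cartesian products on which the two cones determine reachability of regular systems. Second, no Borel invariant that identifies sets nested within dilations of each other can take the place of these cones. We also solve the replacement problem for null-controllability. Our proofs are independent of the duality theorem in [8], which requires a correction (Remark 4.4).

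Section 2 formulates the problem and Section 3 collects the background material. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

## 2. Problem formulation

Let $\Sigma=\Sigma(A,B,C,D)$ be the system
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k \tag{2.1}$$
with state in $\mathbb R^n$. A *constraint set* is a convex set containing the origin. For a constraint set $\mathcal Y$ in the output space, we impose $y_k\in\mathcal Y$ and consider three sets:

- $X(\mathcal Y)$, the *feasible* states, from which an infinite admissible solution starts;
- $R(\mathcal Y)$, the states that can be reached from the origin in finitely many admissible steps;
- $N(\mathcal Y)$, the states that can be steered to the origin in finitely many admissible steps.

These sets are convex, and multiplying $\mathcal Y$ by $\gamma>0$ multiplies each of them by $\gamma$. The pair $(\Sigma,\mathcal Y)$ is *reachable* if $X(\mathcal Y)\subseteq R(\mathcal Y)$, and *null-controllable* if $X(\mathcal Y)\subseteq N(\mathcal Y)$. It is *regular* if $\mathcal K(\Sigma)+\mathcal Y$ is the whole output space, with $\mathcal K(\Sigma)$ as in Section 3.2.

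For constraint sets $\mathcal Y_1,\mathcal Y_2\subseteq\mathbb R^s$, we write
$$\mathcal Y_1\preceq_R\mathcal Y_2$$
if, for every constraint set $\mathcal Z$ and every system $\Sigma$ such that $(\Sigma,\mathcal Y_1\times\mathcal Z)$ is regular and reachable, $(\Sigma,\mathcal Y_2\times\mathcal Z)$ is also regular and reachable. We call $\mathcal Z$ the *side constraint*. Its ambient dimension is arbitrary and may be zero. The relation $\preceq_N$ is defined in the same way with null-controllability in place of reachability.

Our problem is to describe these two relations geometrically.

## 3. Preliminaries

### 3.1. Convex sets

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $r_+=\max\{r,0\}$. Let $\mathcal Y$ be a constraint set. Its conic hull is the increasing union $\operatorname{cone}(\mathcal Y)=\bigcup_{\gamma>0}\gamma\mathcal Y$, and its recession cone is denoted by $0^+\mathcal Y$. Its support function and barrier cone are
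$$h_{\mathcal Y}(v)=\sup_{y\in\mathcal Y}\langle v,y\rangle\in[0,\infty],\qquad \mathcal Y^{\mathrm b}=\{v\mid h_{\mathcal Y}(v)<\infty\}.$$
If $\mathcal Y$ is closed, then $\operatorname{cl}\mathcal Y^{\mathrm b}$ is the negative polar cone of $0^+\mathcal Y$ [13, Cor. 14.2.1].

The set $\mathcal Y$ is *hyperbolic* if $\mathcal Y\subseteq\gamma\mathbb B+0^+\mathcal Y$ for some $\gamma>0$. For closed $\mathcal Y$, put
$$\widehat{\mathcal Y}=(\mathcal Y\cap\mathbb B)+0^+\mathcal Y .$$
This is a closed hyperbolic subset of $\mathcal Y$ with the same conic hull and the same recession cone as $\mathcal Y$.

We use three standard facts.

**(F1)** A convex proper subset of $\mathbb R^n$ lies in a closed half-space. Hence a convex set $E$ with $E+\mathbb B=\mathbb R^n$, and in particular a dense one, equals $\mathbb R^n$.

**(F2)** Let $f$ and $g$ be finite convex functions and let $E$ be convex. Suppose that $g<0$ somewhere on $E$, and that $f\ge0$ at all points of $E$ where $g\le0$. Then $f+wg\ge0$ on $E$ for some $w\ge0$ [13, Thm. 21.1].

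**(F3)** If $P$ is compact and convex, $E$ is convex, both are non-empty, and $\phi$ is affine in each argument, then $\inf_E\max_P\phi=\max_P\inf_E\phi$ [14].

### 3.2. Geometric control theory

The strongly reachable subspace $\mathcal T^*=\mathcal T^*(\Sigma)$ consists of the states that can be reached from the origin with zero output. Each of them can be reached in this way in $n$ steps [16]. As in [7, 8], we set
$$\mathcal K(\Sigma)=\operatorname{im}D+C\mathcal T^* .$$

By a *trajectory* we mean a solution of (2.1), indexed by $k\in\mathbb Z$, that vanishes for all sufficiently negative $k$. Trajectories form a linear space that is invariant under time shifts. For any fixed $\ell$, the set $R(\mathcal Y)$ consists of the states $x_\ell$ of the trajectories with $y_k\in\mathcal Y$ for all $k<\ell$.

## 4. Main results

### 4.1. Reachability

Fix $s\ge1$. For $\theta\in[0,1]$, let $\Sigma_\theta$ be the system with state $\xi\in\mathbb R^2$, input $(\xi',\mu,y)\in\mathbb R^2\times\mathbb R\times\mathbb R^s$, next state $\xi'$, and output $(y,z)$, where
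$$z=\big(\xi_1'-\xi_1-\theta^2\mu,\ \ \xi_1'+\xi_2',\ \ -\xi_2,\ \ 2\theta\mu,\ \ -\mu,\ \ -y\big)\in\mathbb R^{s+5}. \tag{4.1}$$

**Theorem 4.1.** *There is a closed hyperbolic constraint set $\mathcal Z_s\subseteq\mathbb R^{s+5}$ with the following properties. The pair $(\Sigma_\theta,\mathcal Y\times\mathcal Z_s)$ is regular for every $\theta\in[0,1]$ and every constraint set $\mathcal Y\subseteq\mathbb R^s$. Moreover, for any constraint sets $\mathcal Y_1,\mathcal Y_2\subseteq\mathbb R^s$, these statements are equivalent:*

1. *$\mathcal Y_1\preceq_R\mathcal Y_2$.*
2. *For every $\theta\in[0,1]$, reachability of $(\Sigma_\theta,\mathcal Y_1\times\mathcal Z_s)$ implies that of $(\Sigma_\theta,\mathcal Y_2\times\mathcal Z_s)$.*
3. *$\mathcal Y_1\subseteq\operatorname{cl}\operatorname{cone}(\mathcal Y_2)$ and*
$$\mathcal Y_1\subseteq\gamma(\mathcal Y_2+\mathbb B)\quad\text{for some }\gamma>0. \tag{4.2}$$

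In particular, hyperbolicity can be characterized in terms of reachability.

**Theorem 4.2.** *For a closed constraint set $\mathcal Y\subseteq\mathbb R^s$, these statements are equivalent:*

1. *$\mathcal Y$ is hyperbolic.*
2. *$\mathcal Y\preceq_R\mathcal Y'$ for every closed constraint set $\mathcal Y'$ with the same conic hull and recession cone as $\mathcal Y$.*
3. *For every $\theta\in[0,1]$, reachability of $(\Sigma_\theta,\mathcal Y\times\mathcal Z_s)$ implies that of $(\Sigma_\theta,\widehat{\mathcal Y}\times\mathcal Z_s)$.*

The two pairs in the last statement have the same conic hull and recession cone, and hence the same processes $F_{\mathrm{con}}$ and $F_{\mathrm{rec}}$ in the notation of [8]. So *every* closed non-hyperbolic constraint set produces two regular pairs that these processes cannot distinguish, of which exactly one is reachable.

Say that a class of closed constraint sets has the *two-cone property* if, among regular pairs $(\Sigma,\mathcal Y)$ with $\mathcal Y$ in the class, reachability depends only on $\Sigma$, $\operatorname{cone}(\mathcal Y)$, and $0^+\mathcal Y$.

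**Corollary 4.3.** *The class of closed hyperbolic constraint sets has the two-cone property. No strictly larger class of closed constraint sets that is closed under Cartesian products has this property.*

**Remark 4.4.** The first assertion of the corollary would also follow from [8, Thms. 4.4 and 4.12]. However, the identity $X(F^\circ)=R(F)^\circ$ of [8, Thm. 4.2], on which the latter theorem rests, does not hold in general. For $x_{k+1}=x_k+u_k$ with $y_k=u_k\in[-1,1]$, one has, in the notation of [8],
$$R(F)=\mathbb R,\qquad X(F^\circ)=[-1,1].$$
This regular pair is reachable although it violates the spectral conditions of [8]. The cause is that the proof of [8, Lemma 5.1] takes the polar of a product to be the product of the polars, which is valid for cones but not for general convex sets. Corollary 4.3 shows that the two-cone property nevertheless holds.

**Remark 4.5.** We do not assume that $[\,C\ \ D\,]$ is surjective. This normalization, used in [8], is obtained by intersecting the constraint set with $\operatorname{im}[\,C\ \ D\,]$. It changes no admissible solution. It also preserves regularity and, for closed sets, equality of conic hulls and of recession cones.

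**Remark 4.6.** Suppose that regularity is weakened to the condition that $\mathcal K(\Sigma)$ meets the interior of the constraint set, which is Case 1 of [8]. For $\mathcal Y$ with non-empty interior, consider
$$x_{k+1}=u_k,\qquad y_k\in\mathcal Y,\qquad u_k-\langle v,y_k\rangle\le0,\qquad x_k\le1,$$
with inputs $u_k$ and $y_k$. This system satisfies the weaker condition. It is reachable if $h_{\mathcal Y}(v)>1$ and not reachable if $h_{\mathcal Y}(v)<1$. In that setting, reachability of scalar systems therefore determines $\operatorname{cl}\mathcal Y$ itself.

### 4.2. Barrier cones and other invariants

The barrier cone of a hyperbolic set is closed. For input constraints, this weaker property is all that matters. The next proposition follows from classical arguments, and we include it for comparison.

**Proposition 4.7.** *Let $\mathcal Y$ be a closed constraint set. Reachability of $(\Sigma,\mathcal Y)$ implies that of $(\Sigma,\widehat{\mathcal Y})$ for all systems with $C=0$ and $D=I$ if and only if $\mathcal Y^{\mathrm b}$ is closed.*

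For output constraints, a closed barrier cone is not enough, even when all the data are semialgebraic.

**Example 4.8.** Let $L=\{v\in\mathbb R^3\mid v_1\ge0,\ v_3\ge0,\ v_2^2\le v_1v_3\}$. Consider the function equal to $|v_2|^3/v_3^2$ on $L$, with $0/0=0$, and to $+\infty$ elsewhere. It is non-negative, sublinear, and lower semicontinuous. Hence it is the support function of a closed semialgebraic constraint set $\mathcal Y$, whose barrier cone is the closed cone $L$. In Section 5.4 we give a closed hyperbolic semialgebraic set $\mathcal Z$ such that $(\Sigma_0,\mathcal Y\times\mathcal Z)$ and $(\Sigma_0,\widehat{\mathcal Y}\times\mathcal Z)$ are regular, and only the first is reachable.

One might try to supplement the two cones by a sequence of further cones or growth exponents. To make this precise, equip the closed constraint sets in $\mathbb R^d$ with the Effros $\sigma$-algebra, generated by the families $\{\mathcal Y\mid\mathcal Y\cap U\ne\varnothing\}$ with $U$ open [9]. A *Borel dilation invariant* is a measurable map $\Phi$ from these sets to a standard Borel space such that
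$$\Phi(\mathcal Y)=\Phi(\mathcal Y')\qquad\text{whenever }\ \mathcal Y\subseteq\mathcal Y'\subseteq\gamma\mathcal Y\ \text{ for some }\gamma\ge1 .$$
A countable list of such invariants is again one. By Theorem 4.1, reachability of regular pairs is itself unaffected by these changes of the constraint set.

**Theorem 4.9.** *Let $\Phi$ be a Borel dilation invariant of closed constraint sets in $\mathbb R^9$. Then there are closed constraint sets $\mathcal Y,\mathcal Y'\subseteq\mathbb R^9$ and a two-state system $\Sigma$ such that:*

1. *$\mathcal Y$ and $\mathcal Y'$ have the same conic hull, recession cone, and value of $\Phi$;*
2. *$(\Sigma,\mathcal Y)$ and $(\Sigma,\mathcal Y')$ are regular, and only the first is reachable.*

### 4.3. Null-controllability

A characterization of null-controllability is proposed as future work in [8]. The next theorem shows that it faces the same obstruction at infinity. At the origin, the conic hull can no longer be replaced by its closure. This sensitivity to closure was observed for convex processes in [3, Example 5].

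**Theorem 4.10.** *For constraint sets $\mathcal Y_1,\mathcal Y_2\subseteq\mathbb R^s$, we have $\mathcal Y_1\preceq_N\mathcal Y_2$ if and only if $\mathcal Y_1\subseteq\operatorname{cone}(\mathcal Y_2)$ and (4.2) holds. If either condition fails, there is a counterexample with at most two states and a closed hyperbolic side constraint, in which both pairs are regular.*

## 5. Proofs

We begin with five lemmas. The first gives the sufficiency of the geometric conditions. Its first part uses the superposition argument of [8, Lemma 4.11]. For its second part, compare [8, Thm. 4.12] and [3, Lemma 9].

**Lemma 5.1.** *Suppose that $(\Sigma,\mathcal Y)$ is regular, with $\mathcal Y\subseteq\mathbb R^s$.*

1. *For every sequence $(e_k)_{k\ge0}$ in $\mathbb R^s$, there is a trajectory with $y_k=0$ for $k<0$ and $y_k+e_k\in\mathcal Y$ for $k\ge0$.*
2. *The pair is reachable if and only if $R(\mathcal Y)=\mathbb R^n$. It is null-controllable if and only if $N(\mathcal Y)+\mathcal T^*=\mathbb R^n$.*
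3. *$R(\operatorname{cl}\operatorname{cone}\mathcal Y)\subseteq\operatorname{cl}R(\operatorname{cone}\mathcal Y)$.*
4. *If $R(\operatorname{cone}\mathcal Y)=\mathbb R^n$ or $N(\operatorname{cone}\mathcal Y)+\mathcal T^*=\mathbb R^n$, then there is $\gamma>0$ with*
$$R(\mathcal Y+\mathbb B)\subseteq\gamma\,(R(\mathcal Y)+\mathbb B),\qquad N(\mathcal Y+\mathbb B)\subseteq\gamma\,(N(\mathcal Y)+\mathbb B).$$

*Proof.* *1:* Every vector in $\mathcal K(\Sigma)$ is the output at time $i$ of a trajectory that vanishes before time $i-n$ and has zero output before time $i$. Start with the zero trajectory. For $i=0,1,\dots$, use regularity to add one of these trajectories so that $y_i+e_i\in\mathcal Y$. Earlier outputs are unchanged, and each time instant is affected only finitely often.

*2:* Given $x$, apply part 1 with $e_k=CA^kx$ and add the free response from $x$. The resulting solution is admissible for $k\ge0$ and starts in $x+\mathcal T^*$. Hence $X(\mathcal Y)+\mathcal T^*=\mathbb R^n$. Superposition also gives $R(\mathcal Y)+\mathcal T^*=R(\mathcal Y)$. This proves the first equivalence and the necessity in the second.

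Conversely, suppose that $N(\mathcal Y)+\mathcal T^*=\mathbb R^n$. From a feasible state, take $n$ admissible steps. By adding a solution from the origin with zero output, we can change the final state by any element of $\mathcal T^*$, and so move it into $N(\mathcal Y)$.

*3:* For each of the $2s$ signed coordinate vectors $e$, part 1 gives a trajectory with
$$y_0+e\in\operatorname{cone}\mathcal Y,\qquad y_k\in\operatorname{cone}\mathcal Y\quad(k\ne0). \tag{5.1}$$
Write an arbitrary $e\in\mathbb R^s$ as a combination of signed coordinate vectors, with the absolute values of its entries as coefficients. The same combination of trajectories, denoted by $\Theta(e)$, satisfies (5.1). Its state at any fixed time tends to zero as $e\to0$.

Suppose that $x$ is reached with outputs $y_0,\dots,y_{\ell-1}\in\operatorname{cl}\operatorname{cone}\mathcal Y$. Write $y_i=y_i'+e_i$, where $y_i'\in\operatorname{cone}\mathcal Y$ and $e_i$ is arbitrarily small. For each $i$, add $\Theta(e_i)$ delayed by $i$ steps. All outputs before time $\ell$ now lie in $\operatorname{cone}\mathcal Y$, and the state at time $\ell$ is arbitrarily close to $x$.

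*4:* We first arrange that the $2s$ trajectories in (5.1) have finite support. Under the first hypothesis, add a trajectory that has outputs in $\operatorname{cone}\mathcal Y$ for $k\le0$ and cancels the state $x_1$. Then use zero inputs from time 1 on. Under the second hypothesis, add a trajectory that has zero outputs for $k\le0$ and moves $x_1$ into $N(\operatorname{cone}\mathcal Y)$. Then steer to the origin and stay there.

Consequently there are constants $k_0$ and $\lambda$ such that, for all $|e|\le1$, the trajectory $\Theta(e)$ vanishes for $|k|>k_0$, has states of norm at most $\lambda$, and satisfies (5.1) with $\lambda\mathcal Y$ in place of $\operatorname{cone}\mathcal Y$. Put $\gamma=1+(2k_0+1)\lambda$.

Take a solution with outputs $y_i=y_i'+e_i$ for $0\le i<\ell$, where $y'_i\in\mathcal Y$ and $|e_i|\le1$. For the inclusion concerning $R$, we have $x_0=0$ and extend the solution by zero to the past. For that concerning $N$, we have $x_\ell=0$ and extend it by zero to the future. Add the delayed trajectories $\Theta(e_i)$ as before. At most $2k_0+1$ of them contribute at any time. The new outputs therefore lie in $\gamma\mathcal Y$, and each state changes by at most $\gamma$. Both inclusions follow. ∎

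For the necessity, we use a family of difference inclusions in the plane. Let $\Omega=[0,1]^3\times\mathbb B\subseteq\mathbb R^{3+s}$. For $p=(a,b,c,v)\in\Omega$, define
$$g_p(\xi,\xi',y)=(1+a)\xi_1'+a\xi_2'-\xi_1-b\xi_2-\langle v,y\rangle-c .$$
Let $P\subseteq\Omega$ be non-empty, compact, and convex. We allow a step from $\xi$ to $\xi'$ if there is $y\in\mathcal Y$ with $g_p(\xi,\xi',y)\le0$ for all $p\in P$. Let $R_P(\mathcal Y)$ be the set reached from the origin by such steps. It is convex and contains the origin.

A *$P$-chain* is a sequence of numbers $w_k>0$ and points $p_k=(a_k,b_k,c_k,v_k)\in P$, for $k\ge0$, such that
$$w_k(1,b_k)=w_{k+1}(1+a_{k+1},a_{k+1}). \tag{5.2}$$
Its *$\mathcal Y$-cost* is $\sum_{k\ge0}w_k\big(c_k+h_{\mathcal Y}(v_k)\big)$.

**Lemma 5.2.** *We have $R_P(\mathcal Y)\ne\mathbb R^2$ if and only if some $P$-chain has finite $\mathcal Y$-cost.*

*Proof.* Write $R=R_P(\mathcal Y)$. Given a chain, put $q_k=w_k(1+a_k,a_k)\ne0$. By (5.2), every allowed step satisfies
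$$\langle q_k,\xi'\rangle\le\langle q_{k+1},\xi\rangle+w_k\big(c_k+h_{\mathcal Y}(v_k)\big)$$
for every $k$. Along a path from the origin, use $k=0$ for the last step, $k=1$ for the preceding one, and so on. Summation shows that $h_R(q_0)$ is at most the cost. A finite cost thus gives $R\ne\mathbb R^2$.

Conversely, suppose that $R\ne\mathbb R^2$. By (F1), there is $q\ne0$ with $h_R(q)<\infty$. Let
$$E=R\times\mathbb R^2\times\mathcal Y,\qquad g=\max_{p\in P}g_p,\qquad f(\xi,\xi',y)=h_R(q)-\langle q,\xi'\rangle .$$
At a point of $E$ where $g\le0$, we have $\xi'\in R$ and hence $f\ge0$. Also, $g<0$ at $(0,(-1,0),0)$. By (F2) and (F3), there are $w\ge0$ and $p=(a,b,c,v)\in P$ with $f+wg_p\ge0$ on $E$.

Since $\xi'$ is free, $q=w(1+a,a)$, and so $w>0$. Taking suprema over $\xi$ and $y$ gives
$$h_R(q)\ge h_R\big(w(1,b)\big)+w\big(c+h_{\mathcal Y}(v)\big).$$
Repeat the argument with $w(1,b)$ in place of $q$, and continue. As $h_R\ge0$, this produces a chain of cost at most $h_R(q)$. ∎

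Next we realize these inclusions by the systems $\Sigma_\theta$. For a non-empty compact set $\Pi\subseteq[0,1]\times\Omega$, let $\mathcal Z(\Pi)$ consist of all $(z_0,\dots,z_4,\zeta)\in\mathbb R^5\times\mathbb R^s$ such that
$$z_0+az_1+bz_2+\sigma z_3+\sigma^2z_4+\langle v,\zeta\rangle\le c\qquad\text{for all }(\sigma,a,b,c,v)\in\Pi .$$
The use of two extra coordinates to store a whole family of convex sets is modeled on the universal convex set of Grzaślewicz [5].

**Lemma 5.3.**

1. *$\mathcal Z(\Pi)$ is a closed hyperbolic constraint set.*
2. *For every $\theta$ and every constraint set $\mathcal Y\subseteq\mathbb R^s$, the pair $(\Sigma_\theta,\mathcal Y\times\mathcal Z(\Pi))$ is regular and all its states are feasible.*
3. *If the section $P=\{p\mid(\theta,p)\in\Pi\}$ is non-empty and convex, then this pair is reachable if and only if $R_P(\mathcal Y)=\mathbb R^2$.*
4. *There is a compact set $\Pi_s\subseteq[0,1]\times\Omega$ that has every non-empty compact convex subset of $\Omega$ as a section.*

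*Proof.* *1:* The set is closed and convex, and it contains the origin because $c\ge0$. Replacing every right-hand side $c$ by zero defines a cone $Q\subseteq0^+\mathcal Z(\Pi)$. Since $c\le1$, we have $\mathcal Z(\Pi)\subseteq Q+(1,0,\dots,0)$.

*2:* For the input $((\lambda,-\lambda),0,y)$, the feedthrough matrix $D$ gives the output $(y,(\lambda,0,0,0,0,-y))$. Subtracting this from a given vector $(y,z)$ yields an element of $\{0\}\times\mathcal Z(\Pi)$ when $\lambda$ is large. Thus $\operatorname{im}D+(\{0\}\times\mathcal Z(\Pi))$ is the whole output space. This gives regularity, and it provides an admissible input at every state.

*3:* By (4.1), the condition $z\in\mathcal Z(\Pi)$ reads
$$g_p(\xi,\xi',y)\le\mu(\sigma-\theta)^2\qquad\text{for all }(\sigma,p)\in\Pi. \tag{5.3}$$
Taking $\sigma=\theta$ shows that the reachable set of the pair is contained in $R_P(\mathcal Y)$.

Now take a path from the origin to a point of $R_P(\mathcal Y)$, and subtract $(k\varepsilon,0)$ from its $k$th state, where $\varepsilon>0$. Each step then satisfies $g_p\le-\varepsilon$ for all $p\in P$. For such a step, the compact set $\{(\sigma,p)\in\Pi\mid g_p\ge0\}$ contains no point with $\sigma=\theta$. Hence (5.3) holds for large $\mu$. The reachable set of the pair is therefore dense in $R_P(\mathcal Y)$. The claim follows from (F1) and part 2.

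*4:* Enumerate the closed half-spaces of $\mathbb R^{3+s}$ with rational coefficients as $H_1,H_2,\dots$. Write the points of the Cantor set as $\sigma=\sum_{i\ge1}2\sigma_i3^{-i}$, with $\sigma_i\in\{0,1\}$. Let $\Pi_s$ consist of the pairs $(\sigma,p)$ such that $\sigma$ is in the Cantor set, $p\in\Omega$, and $p\in H_i$ whenever $\sigma_i=1$.

Each digit is continuous on the Cantor set, so $\Pi_s$ is compact. A non-empty compact convex set $P\subseteq\Omega$ is the intersection of the $H_i$ that contain it. It is therefore the section at the point $\theta$ whose $i$th digit is 1 exactly when $P\subseteq H_i$. ∎

We take $\mathcal Z_s=\mathcal Z(\Pi_s)$. It remains to find sets $P$ that distinguish two given constraints. We look for them inside the compact convex set
$$\Omega_0=\Big\{(a,b,c,v)\in\Omega\ \Big|\ c=1,\ \ b\le\frac{2a}{2+3a}\Big\}.$$
For a chain in which all $a_k$ are positive, put
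$$t_k=1/a_k\ge1,\qquad \delta_k=t_{k+1}-t_k,\qquad \kappa_k=(t_k+1)w_k .$$
Then (5.2) is equivalent to the two identities
$$b_k=\frac1{t_{k+1}+1},\qquad \frac{\kappa_{k+1}}{\kappa_k}=\frac{t_{k+1}}{t_k+1}. \tag{5.4}$$
In particular,
$$\kappa_{k+1}-\kappa_k=(\delta_k-1)w_k. \tag{5.5}$$
This is the telescoping identity behind Kummer's convergence test for $\sum w_k$; see [10].

**Lemma 5.4.** *Let $P\subseteq\Omega_0$, and consider a $P$-chain of finite $\mathcal Y$-cost $M$. Then all $a_k$ are positive, and:*

1. *$\delta_k\ge\frac12$ and $\kappa_{k+1}\ge\kappa_k/2$ for all $k$;*
2. *the sequence $\kappa_k(t_k+\frac12)$ is non-decreasing;*
3. *$\kappa_k\le M$ for all $k$, and $\kappa_k\to0$.*

*Proof.* Since $c_k=1$, we have $\sum w_k\le M$. By (5.2),
$$w_{k+1}=\frac{w_k}{1+a_{k+1}},\qquad \frac{a_{k+1}}{1+a_{k+1}}=b_k\le\frac{a_k}{1+a_k}.$$
So $a_k$ is non-increasing. If some $a_k$ were zero, the weights would be eventually constant, which is impossible.

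The inequality defining $\Omega_0$ now reads $b_k\le1/(t_k+\frac32)$, that is, $\delta_k\ge\frac12$. The rest of parts 1 and 2 follows from (5.4) and the bound $t_{k+1}(t_{k+1}+\frac12)\ge(t_k+\frac12)(t_k+1)$. Finally,
$$\sum_{i\ge k}w_i\ \ge\ w_k\sum_{i\ge0}(1+a_k)^{-i}=\kappa_k ,$$
which gives part 3. ∎

The next lemma is the main construction. A chain of finite cost must drive $\kappa_k$ to zero. We introduce long intervals of values of $t_k$ on which $\kappa_k$ grows unless $v_k$ is expensive for $\mathcal Y_1$. On the same intervals, a vector that is cheap for $\mathcal Y_2$ can keep $\kappa_k$ constant.

**Lemma 5.5.** *Suppose that (4.2) fails. Then there is a non-empty compact convex set $P\subseteq\Omega_0$ such that some $P$-chain has finite $\mathcal Y_2$-cost and no $P$-chain has finite $\mathcal Y_1$-cost.*

*Proof.* *Step 1: the set $P$.* For $j\ge1$, put $\beta_j=128^j$ and choose $\bar y_j\in\mathcal Y_1\setminus\beta_j(\mathcal Y_2+\mathbb B)$. Separation gives a vector $\bar v_j$ with
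$$h_{\mathcal Y_2}(\bar v_j)+|\bar v_j|=1,\qquad\langle\bar v_j,\bar y_j\rangle\ge\beta_j .$$
Define
$$\eta_j=\frac1{4(1+|\bar y_j|)},\qquad \pi_j(v)=\eta_j\Big(1-\frac{\langle v,\bar y_j\rangle}{\beta_j}\Big)_+ .$$
The function $\pi_j$ is convex, vanishes at $\bar v_j$, and takes values in $[0,\frac14]$ on $\mathbb B$.

Let $T_0=1$. Successively choose $T_j$ to be a positive integer multiple of $T_{j-1}$, so large that
$$T_j\ge20\,\eta_j^{-1}\Lambda_j,\qquad\text{where }\ \Lambda_j=\log(128^jT_j). \tag{5.6}$$
Define integers $1=r_0<l_1<r_1<l_2<\cdots$ and intervals $I_j$ by
$$l_j=2r_{j-1}\frac{T_j}{T_{j-1}},\qquad r_j=16\cdot3^{T_j}l_j,\qquad I_j=[4l_j,\ r_j/4].$$
Then
$$\prod_{i=1}^j\frac{r_{i-1}}{l_i}=\frac{2^{-j}}{T_j}. \tag{5.7}$$
Let $P$ be the set of $(a,b,1,v)\in\Omega_0$ such that
$$(\tau+2)^2b+\pi_j(v)\le2+\tau^2a\qquad\text{for all }j\ge1\text{ and }\tau\in I_j. \tag{5.8}$$
This set is compact and convex. The next step shows that it is non-empty.

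*Step 2: a particular chain.* Start with $t_0=\kappa_0=1$, and set
$$(\delta_k,v_k)=\begin{cases}(\frac12,\,0)&\text{if }t_k\in[r_{j-1},l_j)\text{ for some }j,\\[2pt] (1,\,\bar v_j)&\text{if }t_k\in[l_j,r_j).\end{cases}$$
The sequence $t_k$ visits every $l_j$ and every $r_j$. Put $a_k=1/t_k$ and $c_k=1$, and define $b_k$, $\kappa_k$, and hence $w_k$, by (5.4). The resulting points $p_k$ lie in $\Omega_0$.

To verify (5.8), fix $j$ and $\tau\in I_j$, and write $t=t_k$. We use the identity
$$2+\frac{\tau^2}{t}-\frac{(\tau+2)^2}{t+2}=\frac{2(t-\tau)^2}{t(t+2)} .$$
If $t\in[l_j,r_j)$, then $b_k=1/(t+2)$ and $\pi_j(v_k)=0$, so (5.8) follows.

Otherwise, $t\le\tau/4$ or $t\ge4\tau$. With $\rho=\max\{t,\tau\}\ge8$, we then have
$$|t-\tau|\ge\tfrac34\rho,\qquad\tau+2\le\tfrac54\rho,\qquad t(t+2)\le\tfrac54\rho^2 .$$
Since $b_k\le\frac1{t+3/2}\le\frac1{t+2}+\frac1{2t(t+2)}$, it follows that
$$2+\tau^2a_k-(\tau+2)^2b_k\ \ge\ \frac{2(t-\tau)^2-\frac12(\tau+2)^2}{t(t+2)}\ \ge\ \frac{11}{40}\ >\ \pi_j(v_k).$$
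Thus we have a $P$-chain.

*Step 3: its $\mathcal Y_2$-cost is finite.* As $h_{\mathcal Y_2}(v_k)\le1$, it suffices to show that $\sum w_k<\infty$. By (5.5), the steps with $\delta_k=1$ preserve $\kappa_k$, while those with $\delta_k=\frac12$ satisfy $w_k=2(\kappa_k-\kappa_{k+1})$. The latter steps therefore contribute at most 2.

By (5.4), the steps with $\delta_k=\frac12$ preserve $\kappa_k(t_k+\frac12)$. For $t_k\in[l_j,r_j)$, equation (5.7) and the bound $r_i\ge2^i$ give
$$\kappa_k=\prod_{i=1}^j\frac{r_{i-1}+\frac12}{l_i+\frac12}\le\frac{2^{-j}}{T_j}\prod_{i\ge1}(1+2^{-i})\le\frac{3\cdot2^{-j}}{T_j}.$$
Over these indices, $\sum1/(t_k+1)\le\log(r_j/l_j)\le4T_j$. Their weights thus sum to at most $12\cdot2^{-j}$. Altogether, $\sum w_k\le14$.

*Step 4: a lower bound on $\kappa_k$.* Suppose now that some $P$-chain has finite $\mathcal Y_1$-cost. Scale its weights so that $\kappa_0=1$, and let $M$ be the resulting cost. Lemma 5.4 applies, and $t_k$ increases to infinity.

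If $t_k\in I_j$, take $\tau=t_k$ in (5.8). This gives
$$t_k+2-\pi_j(v_k)\ \ge\ \frac{(t_k+2)^2}{t_{k+1}+1}\ \ge\ 2(t_k+2)-(t_{k+1}+1).$$
Hence
$$\delta_k\ge1+\pi_j(v_k)\quad\text{and}\quad\kappa_{k+1}\ge\kappa_k\qquad\text{whenever }t_k\in I_j. \tag{5.9}$$

All other values of $t_k$ lie in the gaps $G_i=(r_{i-1}/4,\,4l_i)$, $i\ge1$. Suppose that the indices with $t_k\in G_i$ are $k',\dots,k''$. For these indices, Lemma 5.4 gives
$$\kappa_k\ \ge\ \kappa_{k'}\frac{t_{k'}+\frac12}{t_k+\frac12}\ \ge\ \kappa_{k'}\frac{t_{k'}}{t_k}\ \ge\ \kappa_{k'}\frac{r_{i-1}}{16\,l_i}.$$
It also gives $\kappa_{k''+1}\ge\kappa_{k''}/2$. So throughout the passage of $G_i$, including the step that leaves it, $\kappa_k$ retains at least the fraction $r_{i-1}/(32l_i)$ of its value on entry. A gap that is skipped causes no loss. By (5.7) and (5.9),
$$\kappa_k\ \ge\ \alpha_j:=\frac{64^{-j}}{T_j}\qquad\text{whenever }t_k\le r_j/4. \tag{5.10}$$

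*Step 5: the contradiction.* Fix $j$ so large that $t_0<4l_j$ and $2^j>8M$. Then $\Lambda_j\ge\max\{1,\log(M/\alpha_j)\}$. Let $k_-$ be the last index with $t_k<4l_j$, and let $k_+$ be the first with $t_k>r_j/4$. The indices with $t_k\in I_j$ form the set $J=\{k\mid k_-<k<k_+\}$.

By (5.4), $t_{k+1}/t_k=(\kappa_{k+1}/\kappa_k)(1+1/t_k)$. Since $t_{k_+}/t_{k_-}>3^{T_j}$, we obtain from (5.10) and Lemma 5.4.3 that
$$T_j\ \le\ \log\frac{\kappa_{k_+}}{\kappa_{k_-}}+\sum_{k=k_-}^{k_+-1}\frac1{t_k}\ \le\ \Lambda_j+1+\sum_{k\in J}\frac1{t_k}. \tag{5.11}$$
In view of (5.6), $J$ is non-empty.

Let $J_0=\{k\in J\mid\langle v_k,\bar y_j\rangle<\beta_j/2\}$. For $k\in J_0$, (5.9) gives $\delta_k\ge1+\eta_j/2$, and hence
$$\log\frac{\kappa_{k+1}}{\kappa_k}\ \ge\ \log\Big(1+\frac{\eta_j}{4t_k}\Big)\ \ge\ \frac{\eta_j}{8t_k}.$$
For $k\in J$, the numbers $\log(\kappa_{k+1}/\kappa_k)$ are non-negative, and their sum is at most $\log(M/\alpha_j)\le\Lambda_j$. Therefore $\sum_{k\in J_0}1/t_k\le8\Lambda_j/\eta_j$. Together with (5.11) and (5.6), this yields
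$$\sum_{k\in J\setminus J_0}\frac1{t_k}\ \ge\ T_j-\frac{10\Lambda_j}{\eta_j}\ \ge\ \frac{T_j}2 .$$

For $k\in J\setminus J_0$, we have $h_{\mathcal Y_1}(v_k)\ge\beta_j/2$ and $w_k\ge\alpha_j/(2t_k)$. Consequently
$$M\ \ge\ \frac{\alpha_j\beta_j}{4}\cdot\frac{T_j}2=\frac{2^j}8,$$
contrary to the choice of $j$. ∎

### 5.1. Proof of Theorem 4.1

The properties of $\mathcal Z_s$ and the regularity assertion are contained in Lemma 5.3. They also give 1 ⇒ 2.

*2 ⇒ 3:* Suppose that statement 3 fails. By Lemmas 5.2 and 5.3, it is enough to find a non-empty compact convex set $P\subseteq\Omega$ that has a chain of finite $\mathcal Y_2$-cost and none of finite $\mathcal Y_1$-cost. If (4.2) fails, Lemma 5.5 provides it.

If $\mathcal Y_1\not\subseteq\operatorname{cl}\operatorname{cone}(\mathcal Y_2)$, separation gives $v\in\mathbb B$ with $h_{\mathcal Y_2}(v)=0<h_{\mathcal Y_1}(v)$. Take $P=\{(0,0,0,v)\}$. Its chains are those with constant weights. They have zero $\mathcal Y_2$-cost and infinite $\mathcal Y_1$-cost.

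*3 ⇒ 1:* We may assume that $\gamma\ge1$. Both inclusions then persist when $\mathcal Y_i$ is replaced by $\mathcal Y_i\times\mathcal Z$, so we may absorb the side constraint into $\mathcal Y_i$.

Let $(\Sigma,\mathcal Y_1)$ be regular and reachable. Since $\mathcal K(\Sigma)+\mathcal Y_1\subseteq\gamma(\mathcal K(\Sigma)+\mathcal Y_2+\mathbb B)$, the pair $(\Sigma,\mathcal Y_2)$ is regular by (F1). Lemma 5.1.2 gives $R(\mathcal Y_1)=\mathbb R^n$. The first inclusion, Lemma 5.1.3, and (F1) then give $R(\operatorname{cone}\mathcal Y_2)=\mathbb R^n$, while (4.2) gives $R(\mathcal Y_2+\mathbb B)=\mathbb R^n$. By Lemma 5.1.4 and (F1), $R(\mathcal Y_2)=\mathbb R^n$. ∎

### 5.2. Proofs of Theorem 4.2 and Corollary 4.3

*1 ⇒ 2:* We have $\mathcal Y\subseteq\operatorname{cone}(\mathcal Y')$ and $\mathcal Y\subseteq\gamma\mathbb B+0^+\mathcal Y'\subseteq\gamma(\mathcal Y'+\mathbb B)$. Apply Theorem 4.1.

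*2 ⇒ 3:* Take $\mathcal Y'=\widehat{\mathcal Y}$.

*3 ⇒ 1:* Theorem 4.1 gives $\mathcal Y\subseteq\gamma(\widehat{\mathcal Y}+\mathbb B)\subseteq2\gamma\mathbb B+0^+\mathcal Y$.

The first assertion of the corollary follows by applying 1 ⇒ 2 in both directions. A larger class as in the second assertion contains a non-hyperbolic set $\mathcal Y\subseteq\mathbb R^s$. It then contains both $\mathcal Y\times\mathcal Z_s$ and $\widehat{\mathcal Y}\times\mathcal Z_s$. These sets have the same conic hull and recession cone, and some $\Sigma_\theta$ distinguishes them. ∎

### 5.3. Proof of Proposition 4.7

When $C=0$ and $D=I$, all states are feasible and every pair is regular. Moreover,
$$h_{R(\mathcal Y)}(q)=\sum_{k\ge0}h_{\mathcal Y}\big(B^T(A^T)^kq\big). \tag{5.12}$$
By (F1), reachability means that this series diverges for every $q\ne0$. Note also that $h_{\widehat{\mathcal Y}}$ is finite exactly on $\operatorname{cl}\mathcal Y^{\mathrm b}$.

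Suppose that $v\in\operatorname{cl}\mathcal Y^{\mathrm b}\setminus\mathcal Y^{\mathrm b}$. Take $n=1$ and $B=v^T$. Let $A=0$ if $-v\notin\mathcal Y^{\mathrm b}$, and $A=-\frac12$ otherwise. Then (5.12) diverges for $q=\pm1$, whereas the corresponding series for $\widehat{\mathcal Y}$ converges for $q=1$.

Conversely, suppose that $\mathcal Y^{\mathrm b}$ is closed and $(\Sigma,\mathcal Y)$ is reachable. Then $(A,B)$ is controllable and $R(\operatorname{cone}\widehat{\mathcal Y})=\mathbb R^n$. By Lemma 5.1.4, it suffices to prove that $R(\widehat{\mathcal Y}+\mathbb B)=\mathbb R^n$.

If this fails, there is $q\ne0$ for which the vectors $B^T(A^T)^kq$ lie in $\mathcal Y^{\mathrm b}$ and tend to zero. Controllability gives $(A^T)^kq\to0$. Hence
$$Q=\{q\mid(A^T)^kq\to0\ \text{ and }\ B^T(A^T)^kq\in\mathcal Y^{\mathrm b}\text{ for all }k\ge0\}$$
is a non-zero closed convex cone that is invariant under $A^T$.

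If $Q\cap(-Q)\ne\{0\}$, then $h_{\mathcal Y}(B^T\cdot)$ is finite on this invariant subspace, and so is bounded there by a multiple of the norm. Otherwise, the Perron–Frobenius theorem for pointed closed convex cones gives an eigenvector of $A^T$ in $Q$ with a non-negative eigenvalue, which must be less than 1. In both cases, (5.12) converges geometrically for some $q\ne0$. This is a contradiction. ∎

### 5.4. Proof of the claim in Example 4.8

Let
$$P=\{(a,b,1,v)\in\Omega_0\mid v=\tfrac13(2,\,a,\,a-b)\},\qquad\mathcal Z=\mathcal Z(\{0\}\times P).$$
The set $\mathcal Z$ is semialgebraic, and Lemma 5.3 applies with $\theta=0$.

On $P$ we have $a-b\ge3a^2/5$. Hence $v\in L$ and $h_{\widehat{\mathcal Y}}(v)\le1$. The chain with $t_k=1+k/2$ has summable weights by (5.5), so its $\widehat{\mathcal Y}$-cost is finite.

Suppose that a chain has finite $\mathcal Y$-cost, and normalize $\kappa_0=1$. Lemma 5.4.2 gives $\kappa_k\ge1/t_k$. At a step with $\delta_k<1$, we have $a_k-b_k\le2/t_k^2$, and so
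$$w_kh_{\mathcal Y}(v_k)=\frac{w_ka_k^3}{3(a_k-b_k)^2}\ \ge\ \frac{w_kt_k}{12}\ \ge\ \frac1{24\,t_k}.$$
Thus $\sum_{\delta_k<1}1/t_k<\infty$. By (5.4), the ratio $\kappa_{k+1}/\kappa_k$ is at least $1-1/(2t_k)$ at these steps and at least 1 at the others. Hence $\kappa_k$ is bounded away from zero, contrary to Lemma 5.4.3. The claim now follows from Lemma 5.2. ∎

### 5.5. Proof of Theorem 4.9

We combine Theorem 4.1 with the standard zero–one law argument against Borel classification of sequences up to finite changes.

For $S\subseteq\{3,4,\dots\}$, let $\mathcal Y_S\subseteq\mathbb R^2$ be the closed convex hull of $\mathbb B$, the half-line $\{0\}\times[0,\infty)$, and the points $(j!,(j!)^2)$ with $j\in S$. Its conic hull is $\mathbb R^2$. It lies in $\{(a,b)\mid b\ge a^2-2\}$, so its recession cone is that half-line.

The map $S\mapsto\mathcal Y_S\times\mathcal Z_2\subseteq\mathbb R^9$ is measurable. Indeed, this product meets an open set if and only if it does so with $S$ replaced by some finite subset. Also, $\mathcal Y_S\subseteq\mathcal Y_{S\cup\{j\}}\subseteq\gamma\mathcal Y_S$ for $\gamma=|(j!,(j!)^2)|$. Hence $\Phi(\mathcal Y_S\times\mathcal Z_2)$ is a measurable function of $S$ that is unchanged by finite modifications of $S$.

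Choose $S$ by independent fair coin tosses. By Kolmogorov's zero–one law, this function is almost surely constant. Complementation preserves the distribution of $S$. So there is an infinite set $S$, with complement $S'$, such that
$$\Phi(\mathcal Y_S\times\mathcal Z_2)=\Phi(\mathcal Y_{S'}\times\mathcal Z_2).$$

For $j\in S$, let $v=(1,-1/(2\cdot j!))$. Evaluating $v$ on the generators gives
$$h_{\mathcal Y_S}(v)\ge j!/2,\qquad h_{\mathcal Y_{S'}+\mathbb B}(v)\le(j-1)!+2\le2\,(j-1)!\,.$$
An inclusion $\mathcal Y_S\subseteq\gamma(\mathcal Y_{S'}+\mathbb B)$ would force $\gamma\ge j/4$ for all $j\in S$, which is impossible. Theorem 4.1 now supplies the required system $\Sigma_\theta$. ∎

### 5.6. Proof of Theorem 4.10

*Sufficiency.* As in Section 5.1, absorb the side constraint and note that regularity passes from $\mathcal Y_1$ to $\mathcal Y_2$. Let $(\Sigma,\mathcal Y_1)$ be regular and null-controllable. By Lemma 5.1.2 and the two inclusions,
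$$N(\operatorname{cone}\mathcal Y_2)+\mathcal T^*=\mathbb R^n=N(\mathcal Y_2+\mathbb B)+\mathcal T^* .$$
Lemma 5.1.4 and (F1) give $N(\mathcal Y_2)+\mathcal T^*=\mathbb R^n$. So $(\Sigma,\mathcal Y_2)$ is null-controllable.

*Necessity of (4.2).* If (4.2) fails, choose $\theta$ violating statement 2 of Theorem 4.1. Form a new system by interchanging $\xi$ and $\xi'$ in (4.1), keeping $\xi'$ as the next state. The proof of Lemma 5.3.2 applies with $\xi'=(-\lambda,0)$. Thus both new pairs are regular and all their states are feasible. Their admissible paths are the reversals of those of $\Sigma_\theta$. Hence the new system is null-controllable under $\mathcal Y_1\times\mathcal Z_s$ but not under $\mathcal Y_2\times\mathcal Z_s$.

*Necessity of the conic inclusion.* Let $\bar y\in\mathcal Y_1\setminus\operatorname{cone}(\mathcal Y_2)$, so that $\bar y\ne0$. Consider the scalar system $x_{k+1}=u_k$ with inputs $(u,t,y)$, the constraint $y\in\mathcal Y_i$, and the side constraint
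$$2|\bar y|\,u\ge|y-t\bar y|,\qquad t-x\ge0 .$$
This restricts the output $(2|\bar y|u,\ y-t\bar y,\ t-x)$ to a closed convex cone $\mathcal Z$. Choosing $y$, $t$, and $u$ in that order shows that $\operatorname{im}D+(\{0\}\times\mathcal Z)$ is the whole output space. Both pairs are therefore regular, and all states are feasible.

Under $\mathcal Y_1$, use the input
$$(u,t,y)=\begin{cases}(x/2,\ x,\ 0)&\text{if }x>1,\\ (0,\ x,\ x\bar y)&\text{if }0<x\le1,\\ (0,\ 0,\ 0)&\text{if }x\le0.\end{cases}$$
It steers every state to the origin. Under $\mathcal Y_2$, a positive state forces $t>0$, hence $y\ne t\bar y$, and hence $u>0$. So no positive state can be steered to the origin. ∎

## 6. Conclusion

We determined when one convex constraint can replace another in all regular systems with side constraints, both for reachability and for null-controllability. For closed constraint sets, the reduction of reachability to the conic hull and the recession cone is valid on the hyperbolic class and on no larger class closed under products. Adding Borel dilation invariants does not extend it to all closed convex constraints.

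The side constraint is part of our necessity statements, and the universal set $\mathcal Z_s$ is built from a Cantor set. It would be interesting to describe the replacement relation when side constraints are absent or polyhedral. Proposition 4.7 and Example 4.8 show that input constraints alone already detect less than systems with semialgebraic side constraints.

## References

[1] J.-P. Aubin, H. Frankowska, and C. Olech, *Controllability of convex processes*, SIAM J. Control Optim., 24 (1986), pp. 1192–1211.

[2] R. F. Brammer, *Controllability in linear autonomous systems with positive controllers*, SIAM J. Control, 10 (1972), pp. 339–353.

[3] J. Eising and M. K. Camlibel, *On reachability and null-controllability of nonstrict convex processes*, arXiv:2106.15929.

[4] J. Eising and M. K. Camlibel, *A geometric approach to convex processes: from reachability to stabilizability*, arXiv:2106.05128.

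[5] R. Grzaślewicz, *A universal convex set in Euclidean space*, Colloq. Math., 45 (1981), pp. 41–44.

[6] W. P. M. H. Heemels and M. K. Camlibel, *Controllability of linear systems with input and state constraints*, in Proc. 46th IEEE Conference on Decision and Control, 2007, pp. 536–541.

[7] M. D. Kaba and M. K. Camlibel, *A spectral characterization of controllability for linear discrete-time systems with conic constraints*, SIAM J. Control Optim., 53 (2015), pp. 2350–2372.

[8] M. D. Kaba and M. K. Camlibel, *A characterization of controllability for discrete-time linear systems with convex constraints*, arXiv:1812.01648.

[9] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[10] K. Knopp, *Theory and Application of Infinite Series*, 2nd English ed., Blackie, 1951.

[11] K. S. Nguyen, *Global controllability of linear autonomous systems: a geometric consideration*, Systems Control Lett., 6 (1985), pp. 207–212.

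[12] V. N. Phat and T. C. Dieu, *On the Kreĭn–Rutman theorem and its applications to controllability*, Proc. Amer. Math. Soc., 120 (1994), pp. 495–500.

[13] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[14] M. Sion, *On general minimax theorems*, Pacific J. Math., 8 (1958), pp. 171–176.

[15] E. D. Sontag, *An algebraic approach to bounded controllability of linear systems*, Internat. J. Control, 39 (1984), pp. 181–188.

[16] H. L. Trentelman, A. A. Stoorvogel, and M. L. J. Hautus, *Control Theory for Linear Systems*, Springer, 2001.
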